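# A Short Proof of Strong Convergence of a Hybrid Inertial Algorithm for Bregman Weak Relatively Nonexpansive Mappings in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekuma-Okereke, Okoro and Abhulimen stated a strong convergence theorem for a hybrid inertial algorithm in a reflexive Banach space. It concerns finitely many Bregman weak relatively nonexpansive mappings with a common fixed point. We give a short proof from the definitions. One identity shows both that the algorithm keeps every common fixed point feasible and that its limit is fixed by each mapping. The convex function generating the Bregman distance need only be strongly coercive, Fréchet differentiable and totally convex at each point. The original assumptions of boundedness and uniformity on bounded sets are not used.

2020 *Mathematics Subject Classification.* 47H10, 47J25.

*Keywords and phrases.* Bregman distance; shrinking projection; inertial algorithm; total convexity.

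## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $h:X\to\mathbb R$ is convex and Fréchet differentiable. The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. The Bregman distance $d=d_h$ is
$$d(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle .$$
The function $d(\cdot,v)$ is continuous, convex and nonnegative, and it vanishes at $v$. Expanding the definition gives the three-point identity
$$d(w,v)=d(w,p)+d(p,v)-\langle\nabla h(v)-\nabla h(p),w-p\rangle. \tag{1}$$

**Definition 1.1.**

(a) A function $f:X\to\mathbb R$ is *coercive* if $f(u)\to\infty$ as $\|u\|\to\infty$, and *strongly coercive* if $f(u)/\|u\|\to\infty$.

(b) Put $V_h(p,\varepsilon)=\inf\{d(v,p):\|v-p\|=\varepsilon\}$. We call $h$ *totally convex* if $V_h(p,\varepsilon)>0$ for all $p\in X$ and $\varepsilon>0$. Total convexity *on bounded sets* is the stronger requirement that $\inf_{p\in B}V_h(p,\varepsilon)>0$ for every nonempty bounded $B$ and every $\varepsilon>0$.

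(c) If $d(\cdot,x)$ has a unique minimizer on a set $C$, that point is the *Bregman projection* $P_C^h(x)$.

(d) A mapping $G:X\to X$ is *Bregman weak relatively nonexpansive* if
$$d(q,Gu)\le d(q,u)\qquad(q\in \mathrm{Fix}(G),\ u\in X) \tag{2}$$
and
$$u_n\to p,\quad \|u_n-Gu_n\|\to0\quad\Longrightarrow\quad Gp=p. \tag{3}$$

If $h$ is a Legendre function with conjugate $h^*$, then $\nabla h$ is a bijection of $X$ onto $\operatorname{int}\operatorname{dom}h^*$ with inverse $\nabla h^*$ [3]. In this paper, $\nabla h^*$ serves only as a name for the inverse of $\nabla h$.

Given mappings $G_1,\dots,G_N$, real numbers $\alpha_n$ and positive weights with $b_0+\dots+b_N=1$, Ekuma-Okereke, Okoro and Abhulimen [6] considered the algorithm
$$\begin{cases}
x_0,x_1\in X,\qquad K_1=X,\\
z_n=\nabla h^*\big(\nabla h(x_n)+\alpha_n(\nabla h(x_n)-\nabla h(x_{n-1}))\big),\\
y_n=\nabla h^*\big(b_0\nabla h(x_n)+\sum_{i=1}^N b_i\nabla h(G_iz_n)\big),\\
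K_{n+1}=\{u\in K_n: d(u,y_n)\le b_0d(u,x_n)+(1-b_0)d(u,z_n)\},\\
x_{n+1}=P^h_{K_{n+1}}(x_0),\qquad n\ge1.
\end{cases} \tag{4}$$
Their main result is the following.

**Theorem 1.2** ([6], Theorem 3.1). *Suppose that $h$ is Legendre and strongly coercive, and that on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. If $G_1,\dots,G_N:X\to X$ are Bregman weak relatively nonexpansive, $\Omega=\bigcap_i\mathrm{Fix}(G_i)\neq\emptyset$ and $\alpha_n\in(0,1)$, then $x_n$, $z_n$ and $y_n$ tend in norm to $P_\Omega^h(x_0)$.*

Algorithm (4) descends from the shrinking projection method of Takahashi, Takeuchi and Kubota [12]. The simplest analyses of such methods known to us follow one of two routes.

Kimura and Takahashi [7] first show, by a theorem on Mosco convergence, that the iterates tend to the projection of the initial point onto $\bigcap_nK_n$. They then evaluate the constraints at that limit. They work with $h=\|\cdot\|^2$, without inertia, and impose a separate constraint for each mapping. Stability of Bregman projections for totally convex functions was studied by Resmerita [11].

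The other route uses the Pythagorean inequality for Bregman projections to show that the iterates form a Cauchy sequence. It is taken in [6], and by Bauschke, Chen and Wang [4] for one mapping in finite dimensions. Uba [13, Theorem 4.4] recently used it for an inertial scheme with bounded inertial parameters and one mapping per step, under uniformity assumptions on $h$.

**Remark.**

(1) In (4), the mappings enter only through an average. A proof must therefore exclude cancellation between their residuals.

(2) The proof in [6] does not exclude it. The inequality leading to formula (45) of that paper can fail when $N\ge2$; see Example 4.1.

(3) The usual remedy, as in Naraghirad and Yao [10], is a strengthened Jensen inequality involving the gauge of uniform convexity of $h^*$. Convex combinations of Bregman nonexpansive-type operators are also studied in their own right in [8, 9].

Our aim is to prove Theorem 1.2 without this machinery. We follow the order of argument of [7], proving the convergence of the projections directly. The average is then handled by the Bregman centroid identity, which is familiar in dual form from clustering [2]. Its constant term is nonnegative, which gives feasibility, and tends to zero, which excludes cancellation. Every sequence is compared with one and the same point, so no uniform estimates are needed.

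## 2. Preliminaries

We use two textbook facts: bounded sequences in $X$ have weakly convergent subsequences, and closed convex sets are weakly closed. In particular, a continuous, convex, coercive function attains its minimum on every nonempty closed convex set.

The two lemmas below are classical in substance, and we prove them in full. For estimate (5), see [5]. The implication (b)⇒(c) in Lemma 2.2 is Šmulian's argument; compare [1].

**Lemma 2.1.** *Let $h$ be totally convex.*

(i) *For $p\in X$ and $\varepsilon>0$ there is $\delta>0$ such that*
$$d(v,p)\ge\delta\|v-p\|\qquad\text{whenever }\|v-p\|\ge\varepsilon. \tag{5}$$

(ii) *$P_C^h(x)$ exists for every $x\in X$ and every nonempty closed convex set $C$.*

(iii) *$\nabla h$ is injective, and its range is $\{\xi\in X^*:h-\xi\text{ is coercive}\}$. The range is all of $X^*$ if $h$ is strongly coercive.*

*Proof.* With $t=\varepsilon/\|v-p\|\le1$, convexity gives
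$$V_h(p,\varepsilon)\le d(p+t(v-p),p)\le t\,d(v,p).$$
This is (5) with $\delta=V_h(p,\varepsilon)/\varepsilon$. Hence each $d(\cdot,p)$ is coercive and is positive away from $p$, so $h$ is strictly convex. This gives (ii) and the injectivity of $\nabla h$.

If $\xi=\nabla h(p)$, then $h-\xi$ differs from $d(\cdot,p)$ by a constant and is coercive. Conversely, a coercive $h-\xi$ has a minimizer $p$, and then $\nabla h(p)=\xi$. □

**Lemma 2.2.** *Let $h$ be totally convex. For a point $p$ and a sequence $\{v_n\}$ in $X$, the following are equivalent:*
$$\text{(a) } v_n\to p;\qquad \text{(b) } d(p,v_n)\to0;\qquad \text{(c) } \nabla h(v_n)\to\nabla h(p).$$
*In particular, $\nabla h$ and $d$ are continuous.*

*Proof.* (a)⇒(b). Since $h$ is continuous,
$$d(p,v_n)\le d(p,v_n)+d(2v_n-p,v_n)=h(p)+h(2v_n-p)-2h(v_n)\to0.$$

(b)⇒(c). The left side of (1) is nonnegative. Putting $v=v_n$ and taking the supremum over $\|w-p\|=r>0$, we get
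$$\|\nabla h(v_n)-\nabla h(p)\|\le\frac1r\sup_{\|w-p\|=r}d(w,p)+\frac{d(p,v_n)}r.$$
Let $n\to\infty$ and then $r\to0$. The first term on the right tends to zero by Fréchet differentiability at $p$.

(c)⇒(a). We have
$$d(v_n,p)\le d(v_n,p)+d(p,v_n)=\langle\nabla h(v_n)-\nabla h(p),v_n-p\rangle.$$
By (5), $\|v_n-p\|\ge\varepsilon$ therefore forces $\|\nabla h(v_n)-\nabla h(p)\|\ge\delta$. This holds for only finitely many $n$. □

## 3. Main Results

The following theorem contains Theorem 1.2.

**Theorem 3.1.** *Let $X$ be a real reflexive Banach space, and let $h:X\to\mathbb R$ be convex, Fréchet differentiable, totally convex and strongly coercive. Let $G_1,\dots,G_N:X\to X$ be Bregman weak relatively nonexpansive, with $\Omega=\bigcap_i\mathrm{Fix}(G_i)\ne\emptyset$. Let $\{\alpha_n\}$ be a bounded real sequence, and let $b_0,\dots,b_N>0$ have sum $1$. Then, for all $x_0,x_1\in X$, algorithm (4) is well defined, and $x_n$, $z_n$ and $y_n$ tend in norm to $P_\Omega^h(x_0)$.*

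*Proof.* **Step 1.** *The algorithm is well defined, and each $K_n$ is closed, convex and contains $\Omega$.*

The set $K_1=X$ has these properties. Suppose that $K_n$ has them and that $x_{n-1},x_n$ are defined. Then $z_n$ and $y_n$ exist by Lemma 2.1(iii). We have $K_{n+1}=K_n\cap\{\ell_n\ge0\}$, where
$$\ell_n(u)=b_0d(u,x_n)+\sum_{i=1}^Nb_i\,d(u,z_n)-d(u,y_n).$$
The terms $h(u)$ cancel, so $\ell_n$ is continuous and affine. Thus $K_{n+1}$ is closed and convex.

Now replace $z_n$ by $G_iz_n$ in the $i$th summand. By the definition of $y_n$, the terms linear in $u$ then cancel as well. Hence there is a constant $c_n$ such that
$$c_n=b_0d(u,x_n)+\sum_{i=1}^Nb_i\,d(u,G_iz_n)-d(u,y_n)\qquad\text{for all }u\in X. \tag{6}$$
Taking first $u=y_n$, and then $u=q\in\Omega$ and using (2), we obtain
$$0\le c_n\le\ell_n(q)\qquad(q\in\Omega). \tag{7}$$
So $\Omega\subset K_{n+1}$, and $x_{n+1}$ exists by Lemma 2.1(ii).

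**Step 2.** *$x_n\to p:=P_K^h(x_0)$, where $K=\bigcap_nK_n\supset\Omega$.*

Since $p\in K_n$, we have $d(x_n,x_0)\le d(p,x_0)$ for $n\ge2$. Thus $\{x_n\}$ is bounded, by (5). Each of the closed convex sets $K_m\cap\{d(\cdot,x_0)\le d(p,x_0)\}$ contains a tail of $\{x_n\}$, and hence every weak subsequential limit. The only point common to these sets is $p$, so $x_n\rightharpoonup p$. By (1), for $n\ge2$,
$$d(x_n,p)\le\langle\nabla h(x_0)-\nabla h(p),x_n-p\rangle\to0.$$
Now (5) gives $x_n\to p$.

**Step 3.** *$z_n\to p$, $y_n\to p$ and $p=P_\Omega^h(x_0)$.*

We use Lemma 2.2 throughout. Since $\nabla h(x_n)\to\nabla h(p)$ and $\{\alpha_n\}$ is bounded, $\nabla h(z_n)\to\nabla h(p)$. Hence $z_n\to p$. Since $p\in K_{n+1}$,
$$d(p,y_n)\le b_0d(p,x_n)+(1-b_0)d(p,z_n)\to0,$$
so $y_n\to p$.

Fix $q\in\Omega$. By continuity, $\ell_n(q)\to d(q,p)-d(q,p)=0$, so $c_n\to0$ by (7). Taking $u=p$ in (6) gives
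$$b_i\,d(p,G_iz_n)\le c_n+d(p,y_n)\to0\qquad(i=1,\dots,N).$$
Thus $G_iz_n\to p$, and (3) yields $G_ip=p$ for every $i$. So $p$ lies in $\Omega$ and is the unique minimizer of $d(\cdot,x_0)$ on $K\supset\Omega$. Therefore $p=P_\Omega^h(x_0)$. □

Theorems 3.2 and 3.6 of [6] are variants of Theorem 1.2. The former concerns Bregman relatively nonexpansive mappings. These satisfy (2), and they satisfy (3) even with $u_n\rightharpoonup p$, so they belong to the class treated above. The latter concerns a second algorithm, in which $K_{n+1}$ consists of those $u\in K_n$ with
$$d(u,y_n)\le d(u,x_n)+\sum_{i=1}^Nb_i\big[d(x_n,z_n)+\langle\nabla h(z_n)-\nabla h(x_n),x_n-u\rangle\big]. \tag{8}$$
Both statements omit strong coercivity, without which $z_n$ may fail to exist (Example 4.2). The next corollary proves both whenever their sequences exist.

**Corollary 3.2.** *Theorem 3.1 remains true when $K_{n+1}$ is defined by (8). For either algorithm, strong coercivity may be replaced by the assumption that $\nabla h(x_n)+\alpha_n(\nabla h(x_n)-\nabla h(x_{n-1}))$ lies in the range of $\nabla h$ at every step.*

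*Proof.* By (1), the bracket in (8) equals $d(u,z_n)-d(u,x_n)$. So (8) is the constraint in (4), and the two algorithms coincide.

Strong coercivity was used only for the existence of $z_n$ and $y_n$. The existence of $z_n$ is now assumed. The point $y_n$ exists because the range of $\nabla h$ is convex: this follows from Lemma 2.1(iii), since a convex combination of coercive functions is coercive. □

## 4. Examples

None of these examples is needed for the proof.

**Example 4.1** (the gap in the original argument). Formula (45) of [6] is derived from
$$\|\nabla h(z_n)-\nabla h(y_n)\|\ge\sum_{i=1}^Nb_i\|\nabla h(z_n)-\nabla h(G_iz_n)\|-b_0\|\nabla h(z_n)-\nabla h(x_n)\|.$$
In the Euclidean plane, let $h=\frac12\|\cdot\|^2$ and let $G_1,G_2$ be the orthogonal projections onto the coordinate axes. Take $b_0=b_1=b_2=\frac13$ and $x_0=x_1=(1,1)$. Then $z_1=(1,1)$ and $y_1=(\frac23,\frac23)$. For $n=1$ the inequality reads $\sqrt2/3\ge2/3$, which is false.

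**Example 4.2** (the proviso in Corollary 3.2 is needed). Let $X=\mathbb R$, and let $h$ be the conjugate of the function $-\log(1-\xi^2)$, $|\xi|<1$. Then $h'$ is an increasing diffeomorphism of $\mathbb R$ onto $(-1,1)$, and $h$ satisfies every assumption of Theorem 1.2 except strong coercivity. If $h'(x_0)=-\frac34$, $h'(x_1)=\frac34$ and $\alpha_1=\frac12$, then (4) requires $h'(z_1)=\frac32$. No such $z_1$ exists.

**Example 4.3** (the assumptions on $h$ are strictly weaker). On $\ell^2$, let
$$h(u)=\|u\|^2+\sum_{k\ge1}u_k^{2k}.$$
On any ball of radius $\frac14$, all coordinates beyond some index are bounded by $\frac12$ in absolute value. The series and its series of derivatives converge uniformly there, so $h$ is Fréchet differentiable. It is convex and strongly coercive, and $d(v,u)\ge\|v-u\|^2$, so Theorem 3.1 applies. Theorem 1.2 does not, because $h(2e_k)\ge4^k$ for the unit vectors $e_k$.

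**Discussion:**

(a) The proof of Theorem 3.1 depends only on Lemmas 2.1 and 2.2 and the textbook facts on weak convergence stated in Section 2. No lemma of [6] is assumed.

(b) The Cauchy-sequence proofs in [6, 13] import five auxiliary results, none of which is used here:

- the Pythagorean inequality for Bregman projections;
- a criterion deducing $\|u_n-v_n\|\to0$ from $d(u_n,v_n)\to0$ for two varying sequences;
- boundedness of the sublevel sets of $d(q,\cdot)$;
- uniform continuity of $\nabla h$ on bounded sets;
- uniform continuity of $\nabla h^*$ on bounded sets.

The Mosco convergence theorem used in [7] is replaced by the direct argument of Step 2.

(c) The treatment of the average consists of evaluating (6) at the three points $y_n$, $q$ and $p$. This replaces both the computation with $h^*$ that gives $\Omega\subset K_n$ in [6] and the uniform convexity inequality of [10]. It also closes the gap shown in Example 4.1.
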